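\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\bT}{\boldsymbol{\Theta}}
\newcommand{\erm}{\widehat{f}}
\newcommand{\sx}{s_{\x}}
\newcommand{\sy}{s_{y\mid\x}}

\title{A Short Proof of the Risk Bounds for Robust Deep Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Lederer20} showed that ReLU networks trained with weight decay and a Lipschitz loss predict well as soon as the data have second moments.
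We give a short, self-contained proof of a stronger form of this guarantee.
The proof uses that the ReLU, on a bounded interval, is a translate of an odd function.
As a result, the simplest contraction inequality handles each layer at an additive cost, and Markov's inequality is the only tail bound needed.
We also prove Lederer's risk bound for general function classes, with the constants $2$ and~$1$ in place of $16$ and~$236$.
\end{abstract}

\section{Introduction}

Lipschitz losses, such as the absolute-deviation, Huber, and Cauchy losses, are a common safeguard against heavy-tailed data.
\citet{Lederer20} justified their use in deep learning in two theorems: a risk bound for general function classes, and a guarantee for ReLU networks with weight decay.
Later theories treat nonparametric regression with heavy-tailed noise \citep{Shen21,Fan22,Ding25}.

Lederer's proof imports three substantial results: a concentration inequality for unbounded empirical processes \citep{Lederer14}, a Lipschitz bound for networks in their parameters \citep{Taheri20}, and a bound on the Rademacher complexity of networks \citep{Golowich20}.
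The first two can be avoided by standard means, but the third addresses a real obstacle.
If the layers are removed one at a time, each ReLU costs a factor~$2$, and the bound becomes exponential in the depth \citep{Neyshabur15}.
The simplest remedy that we know of is that of \citet{Golowich20}, who pass to exponential moments, apply a contraction principle for convex functions of suprema, invoke the bounded-differences inequality, and optimize the exponent.
\citet{Barron19}, \citet{Sellke23}, and \citet{Nakhleh26} build on this method, while \citet{Shamir26} treats a different regime by compression and covering numbers.

In this paper, we remove the factor~$2$ by a translation.
With $a_+:=\max\{a,0\}$ and $m\geq0$,
\begin{equation}\label{shift}
  a_+=\psi_m[a+m/2]\quad\text{for all }a\geq-m,
  \qquad\text{where}\quad
  \psi_m[a]:=(a-m/2)_+-(-a-m/2)_+\,.
\end{equation}
The soft-thresholding function~$\psi_m$ is odd and $1$-Lipschitz, and such functions cost no factor.
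The translation does not depend on the weights, so it costs only an additive term.
Summing these terms over the layers gives the linear depth factor of Lederer's guarantee.
None of the three imported results is needed, and we prove the contraction inequality that we use.

\paragraph{Outline of the paper}
Section~\ref{sec:general} states the bound for general classes, and Section~\ref{sec:deep} the guarantee for networks.
Section~\ref{sec:proofs} contains all proofs.
Section~\ref{sec:discussion} comments on the scope of the argument.

\section{General Risk Bound}\label{sec:general}

We work in the setting of \citet{Lederer20}.
The pairs $(y,\x),(y_1,\x_1),\dots,(y_n,\x_n)\in\R\times\R^d$ are i.i.d., and $r_1,\dots,r_n$ are uniform signs, independent of each other and of the data.
We fix a set~$\F$ of functions $\R^d\to\R$ and an arbitrary element $f^*\in\F$.

\begin{definition}[Complexity measures]
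The sizes of the input, the noise, and the envelope, and the Rademacher complexity, are
\begin{align*}
  \sx&:=\sqrt{E\|\x\|_2^2}\,, &
  \sy&:=\sqrt{E|y-f^*[\x]|^2}\,,\\
  w_\F&:=\sqrt{E\sup_{f\in\F}|f[\x]-f^*[\x]|^2}\,, &
  c_\F&:=E\sup_{f\in\F}\Bigl|\frac1n\sum_{i=1}^n r_if[\x_i]\Bigr|\,.
\end{align*}
\end{definition}

The loss $h:\R\to\R$ satisfies $h[0]=0$ and $|h[a]-h[a']|\leq c_h|a-a'|$ for all $a,a'\in\R$.
It need not be bounded or convex.
The risk and the empirical risk are
\[
  R[f]:=E\,h\bigl[y-f[\x]\bigr]
  \qquad\text{and}\qquad
  R_n[f]:=\frac1n\sum_{i=1}^n h\bigl[y_i-f[\x_i]\bigr]\,,
\]
and $\erm$ denotes any minimizer of~$R_n$ over~$\F$.
We assume that $\sy$ and~$w_\F$ are finite, since the original bounds are void otherwise.
As usual, suprema are taken to be measurable; for networks, this follows from continuity in the parameters.

\begin{theorem}[General risk bound]\label{thm:general}
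Let $t\in(0,1)$.
With probability at least $1-t$, all $f\in\F$ simultaneously satisfy
\[
  R[f]\leq R_n[f]+2c_hc_\F+c_h\frac{w_\F+\sy}{\sqrt{nt}}\,.
\]
\end{theorem}

This implies the theorem of the same name in \citet{Lederer20}, whose last two terms are $16c_hc_\F$ and $236c_h(w_\F+\sy)/(\sqrt n\,t)$.
The corollary stated there for~$\erm$ follows by taking $f=\erm$ and using $R_n[\erm]\leq R_n[f^*]$.

The tools for Theorem~\ref{thm:general} are classical.
The mean of the supremum of $R-R_n$ is bounded by symmetrization and contraction, as in \citet{Bartlett02}.
Its variance is bounded by the martingale argument for the inequalities of \citet{deAcosta81} and \citet{Efron81}; see \citet[Section~3.1]{Boucheron13}.

\section{Guarantees for Robust Deep Learning}\label{sec:deep}

We now take $\F:=\{f_{\bT}:\bT\in\M\}$, where
\[
  f_{\bT}[\x]:=\Theta^l\bigl(\Theta^{l-1}\cdots(\Theta^0\x)_+\cdots\bigr)_+
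\]
and the ReLU acts coordinatewise.
Here, $\M$ is any nonempty set of tuples $\bT=(\Theta^l,\dots,\Theta^0)$ of matrices $\Theta^j\in\R^{p^{j+1}\times p^j}$, with $p^0=d$ and $p^{l+1}=1$, such that every~$\Theta^j$ has Frobenius norm at most $b\in[0,\infty)$.
We assume that $\sx$ and~$\sy$ are finite.
Then $w_\F$ is finite as well, because $|f_{\bT}[\x]|\leq b^{l+1}\|\x\|_2$.

\begin{theorem}[Robust deep learning]\label{thm:deep}
Let $t\in(0,1)$.
With probability at least $1-t$,
\begin{equation}\label{first}
  R[\erm]\leq R[f^*]+c_h\frac{b^{l+1}(l+2)\sx}{\sqrt n\,t}\,.
\end{equation}
If $n\geq e^{1/t^2}$, then on the same event,
\begin{equation}\label{second}
  R[\erm]\leq c_h\sy+c_hb^{l+1}(l+2)\sx\sqrt{\frac{\log n}{n}}\,.
\end{equation}
\end{theorem}

The theorem of the same name in \citet{Lederer20} concerns $t\in(0,1/2)$ and has the right-hand sides
\[
  R[f^*]+ac_h\frac{b^{l+1}(l+1)\sx+\sy}{\sqrt n\,t}
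  \qquad\text{and}\qquad
  1.1c_h\sy+ac_hb^{l+1}(l+1)\sx\sqrt{\frac{\log n}{n}}\,,
\]
where $a$ is a numerical constant and the second bound is for $n$ large enough.
Theorem~\ref{thm:deep} gives both bounds with $a=2$, and it shows that the noise term in the first one can be omitted.

The proof has several precursors.
Removing layers by normalizing the rows of the weight matrices is due to \citet{Neyshabur15} and \citet{Golowich20}.
\citet{Neyshabur15} also observed that odd activations can avoid the factor~$2$.
\citet{Truong22} uses odd extensions in contraction arguments, with a function class that is enlarged by absolute values.
\citet[Theorem~2]{Sellke23} obtains a recursion that is additive over the layers, but derives it from exponential moments and bounded differences.
Our contribution is the use of~\eqref{shift} to reduce the ReLU to the odd case (Lemma~\ref{lem:relu}), which we have not seen elsewhere.

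\section{Proofs}\label{sec:proofs}

Sums over~$i$ run from $1$ to~$n$, and $E_r$ is the expectation over the signs alone.
The two lemmas that we need are proved in Section~\ref{sec:aux}.

\subsection{Proof of Theorem~\ref{thm:general}}\label{sec:proofgeneral}

\begin{proof}
Set $h_i[f]:=h[y_i-f[\x_i]]$ and
\[
  z:=\sup_{f\in\F}\bigl(R[f]-R_n[f]\bigr)\,.
\]
Since $|h_i[f]|\leq c_h|y_i-f^*[\x_i]|+c_h|f[\x_i]-f^*[\x_i]|$, the envelope $e_i:=\sup_f|h_i[f]|$ has $L^2$-norm at most $c_h(w_\F+\sy)$.
In particular, $z\in L^2$.
By Chebyshev's inequality, it suffices to bound the mean and the variance of~$z$ as follows.

\emph{Step 1:} The mean satisfies
\begin{equation}\label{mean}
  Ez\leq 2c_hc_\F\,.
\end{equation}
Define $h_i'$ like~$h_i$ from an independent copy of the sample.
Then
\begin{align*}
  nEz&\leq E\sup_f\sum_i\bigl(h_i'[f]-h_i[f]\bigr)
  =E\sup_f\sum_ir_i\bigl(h_i'[f]-h_i[f]\bigr)\\
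  &\leq 2E\sup_f\sum_ir_ih_i[f]
  \leq 2c_hE\sup_f\Bigl|\sum_ir_if[\x_i]\Bigr|\,.
\end{align*}
These four relations follow from 1.~Jensen's inequality, 2.~exchanging $h_i$ and~$h_i'$ whenever $r_i=-1$, 3.~splitting the supremum, and 4.~Lemma~\ref{lem:contraction}, applied given the data with $u_i[f]=h_i[f]$ and $v_i[f]=c_hf[\x_i]$.

\emph{Step 2:} The variance satisfies $\operatorname{Var}z\leq c_h^2(w_\F+\sy)^2/n$.

Define $z_i$ like~$z$, but with the term $h_i[f]/n$ deleted from~$R_n[f]$, so that $|z-z_i|\leq e_i/n$.
Let $E_i$ be the conditional expectation given the first $i$~pairs.
The operators $\Delta_i:=E_i-E_{i-1}$ are orthogonal projections onto mutually orthogonal subspaces of~$L^2$, and $\Delta_iz_i=0$ because $z_i$ does not involve the $i$th pair.
Hence,
\[
  \operatorname{Var}z=\sum_iE(\Delta_iz)^2=\sum_iE\bigl(\Delta_i(z-z_i)\bigr)^2
  \leq\sum_i\frac{Ee_i^2}{n^2}\leq\frac{c_h^2(w_\F+\sy)^2}{n}\,.\qedhere
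\]
\end{proof}

\subsection{Two Auxiliary Results}\label{sec:aux}

The first lemma is the elementary case of the contraction principle of \citet{Ledoux91}.
The formulation and the proof follow \citet{Meir03}.

\begin{lemma}[Contraction]\label{lem:contraction}
Let $u_i,v_i$ be bounded real functions on a nonempty set~$T$ such that $|u_i[\tau]-u_i[\tau']|\leq|v_i[\tau]-v_i[\tau']|$ for all $\tau,\tau'\in T$ and all~$i$.
Then
\[
  E_r\sup_{\tau\in T}\sum_ir_iu_i[\tau]\leq E_r\sup_{\tau\in T}\sum_ir_iv_i[\tau]\,.
\]
\end{lemma}

\begin{proof}
For every bounded $g:T\to\R$, averaging over the two values of~$r_i$ gives
\[
  E_{r_i}\sup_\tau\bigl(g[\tau]+r_iu_i[\tau]\bigr)
  =\frac12\sup_{\tau,\tau'}\Bigl(g[\tau]+g[\tau']+\bigl|u_i[\tau]-u_i[\tau']\bigr|\Bigr)\,,
\]
where the absolute value may be inserted because $\tau$ and~$\tau'$ can be swapped.
The right-hand side does not decrease when $u_i$ is replaced by~$v_i$.
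Make this replacement for $i=1,\dots,n$ in turn, each time conditioning on the other signs and taking for~$g$ the sum of the other terms.
\end{proof}

The second lemma is the new ingredient.

\begin{lemma}[ReLU contraction]\label{lem:relu}
Let $V\subset[-m_1,m_1]\times\dots\times[-m_n,m_n]$ be nonempty.
Then
\[
  E_r\sup_{\vv\in V}\Bigl|\sum_ir_i(v_i)_+\Bigr|
  \leq E_r\sup_{\vv\in V}\Bigl|\sum_ir_iv_i\Bigr|+\frac12\Bigl(\sum_im_i^2\Bigr)^{1/2}\,.
\]
\end{lemma}

\begin{proof}
By~\eqref{shift} and the oddness of~$\psi_{m_i}$,
\[
  \varepsilon(v_i)_+=\psi_{m_i}\bigl[\varepsilon(v_i+m_i/2)\bigr]
  \qquad\text{for all }(\varepsilon,\vv)\in T:=\{\pm1\}\times V\,.
\]
Since $\psi_{m_i}$ is $1$-Lipschitz, Lemma~\ref{lem:contraction} applies to the functions $\varepsilon(v_i)_+$ and $\varepsilon(v_i+m_i/2)$ on~$T$.
Maximizing over~$\varepsilon$ produces absolute values, so
\[
  E_r\sup_{\vv\in V}\Bigl|\sum_ir_i(v_i)_+\Bigr|
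  \leq E_r\sup_{\vv\in V}\Bigl|\sum_ir_i(v_i+m_i/2)\Bigr|\,.
\]
The claim follows from the triangle inequality and $E_r|\sum_ir_im_i|\leq(\sum_im_i^2)^{1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:deep}}

\begin{proof}
We bound~$c_\F$ by Lemma~\ref{lem:relu} and then use~\eqref{mean}.
The variance bound is not needed.

\emph{Step 1:} The Rademacher complexity satisfies
\begin{equation}\label{rademacher}
  c_\F\leq\frac{b^{l+1}(1+l/2)\sx}{\sqrt n}\,.
\end{equation}
Fix the data.
The outputs of the layers, $\x_i^0:=\x_i$ and $\x_i^{j+1}:=(\Theta^j\x_i^j)_+$, satisfy $\|\x_i^j\|_2\leq b^j\|\x_i\|_2$ for every $\bT\in\M$.
Set
\[
  A_j:=E_r\sup_{\bT\in\M}\Bigl\|\sum_ir_i\x_i^j\Bigr\|_2
  \qquad\text{and}\qquad
  S:=\Bigl(\sum_i\|\x_i\|_2^2\Bigr)^{1/2}\,.
\]
Jensen's inequality gives $A_0\leq S$.
For $j<l$, write the rows of~$\Theta^j$ as $\rho_k\uu_k^\top$ with $\rho_k\geq0$ and $\|\uu_k\|_2=1$.
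Then $\sum_k\rho_k^2\leq b^2$, so
\[
  \Bigl\|\sum_ir_i\x_i^{j+1}\Bigr\|_2^2
  =\sum_k\rho_k^2\Bigl|\sum_ir_i(\uu_k^\top\x_i^j)_+\Bigr|^2
  \leq b^2\sup_{\|\uu\|_2=1}\Bigl|\sum_ir_i(\uu^\top\x_i^j)_+\Bigr|^2\,.
\]
Take square roots, and apply Lemma~\ref{lem:relu} to $V:=\{(\uu^\top\x_i^j)_{i\leq n}:\|\uu\|_2=1,\ \bT\in\M\}$ with $m_i:=b^j\|\x_i\|_2$.
This yields
\[
  A_{j+1}\leq b\bigl(A_j+b^jS/2\bigr)\,,
  \qquad\text{and by induction,}\qquad
  A_l\leq b^l(1+l/2)S\,.
\]
Since $f_{\bT}[\x_i]=\Theta^l\x_i^l$, we have $nc_\F\leq b\,EA_l$.
Now \eqref{rademacher} follows from $ES\leq\sqrt n\,\sx$.

\emph{Step 2:} We deduce~\eqref{first} and~\eqref{second}.

With $z$ as in Section~\ref{sec:proofgeneral}, the inequality $R_n[\erm]\leq R_n[f^*]$ gives
\[
  R[\erm]-R[f^*]\leq z-\bigl(R[f^*]-R_n[f^*]\bigr)\,.
\]
The right-hand side is nonnegative because $f^*\in\F$, and its mean is $Ez\leq2c_hc_\F$ by~\eqref{mean}.
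By Markov's inequality, it is at most $2c_hc_\F/t$ with probability at least $1-t$.
Together with~\eqref{rademacher}, this proves~\eqref{first}.
Finally, $R[f^*]\leq c_hE|y-f^*[\x]|\leq c_h\sy$, and $n\geq e^{1/t^2}$ means $1/t\leq\sqrt{\log n}$.
Hence \eqref{first} implies~\eqref{second}.
\end{proof}

\section{Discussion}\label{sec:discussion}

One contraction inequality, applied once to the loss and once to each hidden layer, accounts for the guarantee for robust deep learning.
The argument also covers the leaky ReLU $a\mapsto\alpha a+(1-\alpha)a_+$ with $\alpha\in[0,1]$.
Lemma~\ref{lem:relu} extends to it by the triangle inequality, and the rest of the proof needs only that the activation is positively homogeneous and does not increase absolute values.

Some remainder in Lemma~\ref{lem:relu} is unavoidable.

\begin{example}[Need for a remainder]
Let $V:=\{(1,1,0),(1,0,1),(0,1,-1)\}$.
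Both suprema in Lemma~\ref{lem:relu} equal~$2$ unless $(r_1,r_2,r_3)=\pm(1,-1,-1)$.
In that case, the supremum on the left is~$1$, and the one on the right is~$0$.
The two expectations are therefore $7/4$ and~$3/2$.
\end{example}

Our intermediate bound~\eqref{rademacher} does not have the best known dependence on the depth.
In place of $1+l/2$, \citet{Golowich20} obtain $1+\sqrt{2(l+1)\log2}$, which is larger for $l\leq6$ and smaller for $l\geq7$.
Their bound can be inserted into Step~2 of the last proof to sharpen~\eqref{first} for deeper networks.
For the theorem of \citet{Lederer20}, whose depth factor is $l+1$, the elementary bound suffices.

\end{document}
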